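# Limits of Innovation Pursuit: A Conditional Worst-Case Lower Bound for Choosing the Constraint Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovation Pursuit (iPursuit) separates two subspaces by solving one linear program. Its recovery theorem requires a ratio determined by the data, which we call the margin, to exceed 2. It also requires a constraint vector that is coherent with the unknown direction of innovation. We show that the second requirement conceals a hard problem, assuming that $h$-Clique has no randomized polynomial-time algorithms with an exponent independent of $h$. Under this assumption, for every polynomial-time algorithm there is an $\epsilon>0$ such that the algorithm fails on some set of $M$ noiseless points on two hyperplanes with margin at least $3M^{\epsilon}$. It cannot even guarantee a clustering error of $(1-M^{-\epsilon})/2$. Yet the clustering is unique, and iPursuit recovers it exactly from every constraint vector of coherency at least $M^{-\epsilon}$. A margin of $2\sqrt M$ does suffice in this model, so in the worst case a polynomially large margin is both necessary and sufficient for efficient clustering. The proof hides a sparse binary vector in a subspace in which every direction orthogonal to it is far more spread.

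**Index Terms:** Subspace Clustering, Innovation Pursuit, Permeance Statistic, Sparse Vectors, Computational Lower Bounds.

## I. Introduction

High-dimensional data drawn from several sources is often modeled by a union of linear subspaces. Subspace clustering asks which points share a subspace. For noiseless data on independent subspaces, linear algebra answers this question. The problem becomes difficult when the subspaces intersect.

Rahmani and Atia [1] designed iPursuit for this case. Given a data matrix $\mathbf D$ with column space $\mathcal D$ and a constraint vector $\mathbf q$, it solves

$$
\text{(IP)}\qquad \min_{\mathbf c\in\mathcal D}\ \|\mathbf c^T\mathbf D\|_1\quad\text{subject to}\quad \mathbf c^T\mathbf q=1 .
$$

Their recovery theorem [1, Theorem 2] gives two inequalities under which the optimal point is orthogonal to one cluster and exposes the other. The first compares the permeance statistic [2] of one cluster with a signed sum of the other. The second asks that $\mathbf q$ be coherent with the direction being sought. The subspaces may share all but one of their dimensions.

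Several rules for choosing $\mathbf q$ are proposed in [1]: a random vector, the least singular vector, a data point, or the best of several candidates. The natural improvement of the recovery theorem would be a rule that provably works whenever the first inequality holds, perhaps with a larger constant. This paper shows that no such polynomial-time rule exists, under a standard assumption on the clique problem. Replacing (IP) by another algorithm does not help.

### A. Related work

Later analyses of iPursuit [3], [4] use the data points as constraint vectors, and require these points to have sizable innovative components. Algebraic methods [5] handle any intersection of two subspaces, but need sufficiently many points in general position.

On the negative side, covering points by two hyperplanes is NP-hard [6], and robust subspace recovery is hard under the small-set expansion hypothesis [7]. These results do not provide instances that satisfy the permeance condition.

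Direction search amounts to finding a sparse vector in the row space of $\mathbf D$. The sparsest vector in a real subspace is hard to approximate [8]. Closest to our work, Bhattiprolu [9] proved that the largest $\ell_2/\ell_1$ ratio in a subspace of $\mathbb R^m$ is hard to approximate within $2^{\log^{1-\epsilon}m}$, unless NP has randomized quasi-polynomial algorithms. That theorem separates subspaces that contain a concentrated vector from subspaces that do not.

The permeance condition calls for a different gap, inside a single subspace: one vector is concentrated, and all vectors orthogonal to it are spread. Tensor powers do not amplify this gap, since one can change a single factor. Such a gap is typical of random planted models [10], [11], where the evidence for hardness includes lower bounds for restricted classes of algorithms [12]. Worst-case hardness with a uniqueness gap was recently proved for shortest lattice vectors and bounded distance decoding [13], [14]. To our knowledge, those results do not yield an $\ell_1/\ell_2$ inequality on a real subspace.

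Our proof borrows several ideas. Signed tables with consistent marginals are the super-assignments of [15], also used in [13]. Comparing rows and columns of a bivariate polynomial comes from low-degree testing [16]. That generic projections rule out small cancelling configurations is known in discrete tomography [17]. We also use the counting argument of [18], the passage from expansion to $\ell_1$ estimates [19], random isolation [20], and Hadamard list decoding [21].

### B. Contributions

First, we give a randomized reduction from $h$-Clique to clustering two hyperplanes under the permeance condition (Theorem 2). Under Assumption 1 below, every polynomial-time algorithm needs a margin polynomial in the number of points, even to beat random guessing appreciably in the worst case. The exponent of the margin depends on the running time of the algorithm.

Second, we construct subspaces that hide the unique solution of a constraint problem as a sparse vector, with any prescribed $\ell_1/\ell_2$ gap to all orthogonal directions (Theorem 8).

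Third, we turn any such subspace into a nearly balanced clustering instance that meets every requirement the recovery theorem places on the data (Theorem 9).

### C. Notation and definitions

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$- and $\ell_1$-norms, and $[n]=\{1,\dots,n\}$. Constants in $O_h(\cdot)$ may depend on $h$. A data point is given to an algorithm as a non-zero rational vector, which stands for its normalization. The size of an input is its bit length. The clustering error is the fraction of misassigned points, minimized over the two ways of naming the clusters.

**Definition 1.** Let $\mathcal F\subseteq\mathbb R^m$ be a subspace and let $\mathbf w\in\mathcal F\cap\{0,1\}^m$ have $s\ge1$ ones. We say that $\mathbf w$ is *$\Gamma$-isolated* in $\mathcal F$ if

$$
\|\mathbf x\|_1\ge\Gamma\sqrt s\,\|\mathbf x\|\qquad\text{for all }\mathbf x\in\mathcal F\text{ with }\mathbf x^T\mathbf w=0. \tag{1}
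$$

For comparison, $\|\mathbf w\|_1=\sqrt s\,\|\mathbf w\|$.

## II. Main Result

We work in the following special case of the model of [1].

**Data Model 1.** The matrix $\mathbf D$ is a column permutation of $[\mathbf D_1\ \mathbf D_2]$. It has $M$ unit-norm columns, possibly repeated, spanning a space $\mathcal D$ of dimension $r\ge3$. The clusters $\mathbf D_1$ and $\mathbf D_2$ span hyperplanes $\mathcal S_1$ and $\mathcal S_2$ of $\mathcal D$ with orthogonal normals. No column lies in $\mathcal S_1\cap\mathcal S_2$. Each cluster is *irreducible*: $\mathbf D_i$ is not contained in a union of two proper subspaces of $\mathcal S_i$.

Irreducibility implies condition (ii) of [1, Lemma 1]. It also makes the clustering unique. Indeed, if two proper subspaces of $\mathcal D$ cover the data, each $\mathcal S_i$ lies in one of them, so they are $\mathcal S_1$ and $\mathcal S_2$.

### A. The margin: Insight

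Let $\mathbf u\in\mathcal D$ be a unit normal of $\mathcal S_1$. It spans the innovation subspace of $\mathcal S_2$ over $\mathcal S_1$. Define

$$
P=\min_{\boldsymbol\delta\in\mathcal S_1,\ \|\boldsymbol\delta\|=1}\|\boldsymbol\delta^T\mathbf D_1\|_1,\qquad
\boldsymbol\alpha=\sum_{\mathbf d\in\mathbf D_2}\operatorname{sgn}(\mathbf u^T\mathbf d)\,\mathbf d,\qquad
\Lambda=\frac{P}{\|\boldsymbol\alpha\|}.
$$

Here $P$ is the permeance statistic of $\mathbf D_1$, and we call $\Lambda$ the *margin*. The *coherency* of a non-zero $\mathbf q\in\mathcal D$ is $c_r=|\mathbf q^T\mathbf u|/\|\mathbf q-(\mathbf q^T\mathbf u)\mathbf u\|\in[0,\infty]$. Under Data Model 1, the two inequalities of the recovery theorem read exactly

$$
\Lambda>2\qquad\text{and}\qquad c_r>2/\Lambda. \tag{2}
$$

The next lemma restates that theorem in this setting, with an immediate consequence.

**Lemma 1.** *Let $\mathbf D$ follow Data Model 1. If (2) holds, then (IP) has a unique optimal point, and it is a multiple of $\mathbf u$. If $\Lambda\ge2\sqrt r$, the clusters can be found in polynomial time by solving (IP) $r$ times.*

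Since $r\le M$, a margin of $2\sqrt M$ removes the need to know a good $\mathbf q$. The question is whether a constant, logarithmic or other subpolynomial margin does the same.

### B. Segmentation of two subspaces: Lower bound

The $h$-Clique problem asks whether a graph on $n$ vertices has $h$ pairwise adjacent vertices. Randomized algorithms may err with probability $1/3$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $A\ge1$ and $\epsilon>0$. Suppose a randomized algorithm runs in time $O(\mathrm{size}^A)$ and, on every $\mathbf D$ following Data Model 1 with $\Lambda\ge3M^\epsilon$, attains*

$$
\text{clustering error}\ \le\ \tfrac12\left(1-M^{-\epsilon}\right) \tag{3}
$$

*with probability at least $2/3$. Then for every integer $h$ with $2\le h\le(2000\epsilon)^{-1/8}$, $h$-Clique has a randomized algorithm with running time $O_h(n^{CA})$.*

**Assumption 1.** There is no constant $a$ such that, for every $h$, $h$-Clique has a randomized algorithm with running time $O_h(n^a)$.

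This is a randomized form of $\mathrm{FPT}\ne\mathrm W[1]$ in which the algorithm may depend on $h$. It follows from the randomized Exponential Time Hypothesis (ETH), which states that for some $\delta>0$, 3-SAT on $N$ variables has no randomized $O(2^{\delta N})$-time algorithm. In fact, randomized ETH forces the exponent for $h$-Clique to be $\Omega(h)$ [22], [23].

**Corollary 3.** *Consider inputs following Data Model 1.*

1. *Under Assumption 1, for every randomized polynomial-time algorithm there are an $\epsilon>0$ and an input with $\Lambda\ge3M^\epsilon$ on which the algorithm attains (3) with probability less than $2/3$.*
2. *Under Assumption 1, the same holds for the task of producing a list of constraint vectors, one of which satisfies (2).*
3. *Under randomized ETH, any algorithm as in Theorem 2 has $A=\Omega(\epsilon^{-1/8})$ as $\epsilon\to0$.*

We add three comments on this result.

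*1. The difficulty lies in the choice of $\mathbf q$.* On the hard inputs, (2) holds for every $\mathbf q$ with $c_r\ge M^{-\epsilon}$. Any such vector, even one nearly orthogonal to $\mathbf u$, gives exact clustering after one linear program. The recovery theorem is therefore fully applicable, but no vector to which it applies can be found efficiently.

*2. Enlarging the constant does not help.* Under Assumption 1, replacing the threshold 2 by any function $M^{o(1)}$ does not make clustering possible in polynomial time. Moreover, the constructed clusters have nearly equal sizes, so (3) asks for only slightly more than a random guess.

*3. The result has limitations.* It concerns worst-case data, with repeated columns, on subspaces that share all but one dimension. It says nothing against iPursuit on uniformly distributed data. We also do not prove that a single $\epsilon$ defeats all polynomial-time algorithms, and we do not determine the best exponent.

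## III. Proposed Construction

Fix integers $k\ge2$ and $\Gamma\ge2$. Set

$$
H=28k\Gamma^2,\qquad L=H^{17k},\qquad p\ge L^{5k^2}\ \text{ prime}. \tag{4}
$$

Let $\mathcal P$ be the set of univariate polynomials over $\mathbb F_p$ of degree less than $k$. Let $\mathcal Q$ be the set of bivariate polynomials of degree less than $k$ in each variable. Distinct members of $\mathcal P$ agree at fewer than $k$ points.

### A. Consistent tables

Fix distinct $t_1,\dots,t_L\in\mathbb F_p$. A *table* $z=(x_1,\dots,x_L,y_1,\dots,y_L)$ consists of $2L$ real-valued functions on $\mathcal P$. It is *consistent* if

$$
\sum_{a:\,a(t_j)=c}x_i(a)=\sum_{b:\,b(t_i)=c}y_j(b)\qquad\text{for all }i,j\in[L],\ c\in\mathbb F_p. \tag{5}
$$

For $Q\in\mathcal Q$, write $Q_i=Q(t_i,\cdot)$ and $Q^j=Q(\cdot,t_j)$. The *table of $Q$* takes $x_i$ to be the indicator of $Q_i$ and $y_j$ the indicator of $Q^j$. It is consistent. For any table, define

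$$
|z|_1=\frac{\|z\|_1}{L},\qquad |z|_2^2=\frac{\|z\|^2}{L},\qquad
\hat z(Q)=\frac1{2L}\Big(\sum_ix_i(Q_i)+\sum_jy_j(Q^j)\Big).
$$

**Lemma 4.** *Every entry of a consistent table $z$ has absolute value at most $k|z|_1$. Moreover, for every $Q\in\mathcal Q$,*

$$
\frac1L\sum_i|x_i(Q_i)-\hat z(Q)|\le\frac{2k}{L}|z|_1,\qquad
\frac1L\sum_j|y_j(Q^j)-\hat z(Q)|\le\frac{2k}{L}|z|_1. \tag{6}
$$

We want a concentrated consistent table to correlate with the table of some $Q$. The main obstacle is a table supported on a single $x_i$, whose entries cancel in every sum in (5). The distance between polynomials only shows that its $\ell_1/\ell_2$ ratio is at least of order $\sqrt{L/k}$. We need a ratio much larger than $\sqrt L$, and we obtain it from the choice of evaluation points.

**Definition 2.** The points $t_1,\dots,t_L$ are *generic* if they are distinct and the following holds. Whenever $a_1,\dots,a_{2k},b_1,\dots,b_{2k}\in\mathcal P$ and $4k^2$ distinct indices $j(\mu,\nu)$ satisfy

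$$
a_\mu(t_{j(\mu,\nu)})=b_\nu(t_{j(\mu,\nu)})\qquad\text{for all }\mu,\nu\in[2k], \tag{7}
$$

all $4k$ polynomials are equal.

**Lemma 5.** *Independent uniform points $t_1,\dots,t_L$ are generic with probability at least $1/2$.*

For $S\subseteq\mathcal P$ and $b\in\mathcal P$, let $\rho_S(b)$ be the fraction of $j\in[L]$ such that $b(t_j)=a(t_j)$ for some $a\in S\setminus\{b\}$. Call $b$ *popular* for $S$ if $\rho_S(b)\ge H^{-4}$.

**Lemma 6.** *Suppose the points are generic and $|S|\le HL$. Then fewer than $4k^2H^5$ polynomials are popular for $S$. If $|S|<L/(kH^4)$, none is.*

**Lemma 7.** *If the points are generic, every consistent table satisfies*

$$
|z|_2^2\le|z|_1\Big(\frac6H|z|_1+2k(8H)^k\max_{Q\in\mathcal Q}|\hat z(Q)|\Big). \tag{8}
$$

### B. Isolating a sparse vector

By interpolation, members $Q(X,Y)$ of $\mathcal Q$ correspond to $k\times k$ arrays of values on $[k]^2$. The array has $2k$ *lines*: the rows $X=l$ and the columns $Y=l$, for $l\in[k]$. Write $Q|_\ell\in\mathcal P$ for the restriction of $Q$ to a line $\ell$. A *grid problem* specifies a list $\mathcal A_\ell\subseteq\mathcal P$ for each line. A *solution* is a $Q$ with $Q|_\ell\in\mathcal A_\ell$ for all $\ell$.

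Given a grid problem, let $\mathcal F$ be the real vector space of families $Z=(z^{\ell,a})$ of consistent tables, indexed by lines $\ell$ and $a\in\mathcal A_\ell$, that satisfy two conditions.

- **(F1)** If $\ell$ is the row $X=l$, then $y_j^{\ell,a}(b)=0$ unless $b(l)=a(t_j)$. If $\ell$ is the column $Y=l$, then $x_i^{\ell,a}(b)=0$ unless $b(l)=a(t_i)$.
- **(F2)** The table $\sum_{a\in\mathcal A_\ell}z^{\ell,a}$ is the same for all $\ell$.

Thus $\mathcal F\subseteq\mathbb R^m$ with $m\le4kLp^{2k}$. Its defining equations can be written down in time polynomial in $Lp^k$.

**Theorem 8.** *Suppose the points are generic and the grid problem has exactly one solution $Q^*$. Let $\mathbf w$ be the family in which $z^{\ell,a}$ is the table of $Q^*$ if $a=Q^*|_\ell$, and zero otherwise. Then $\mathbf w$ has $s=4kL$ ones and is $\Gamma$-isolated in $\mathcal F$.*

### C. From a sparse vector to two hyperplanes

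An isolated vector supplies one hyperplane. The remaining points must be placed on a second hyperplane, and both clusters made irreducible, without knowing which points these are.

**Theorem 9.** *Suppose we are given a rational subspace $\mathcal F\subseteq\mathbb R^m$, integers $s\ge1$ and $\Gamma\ge2$, and vectors $\mathbf g_1,\dots,\mathbf g_J\in\{0,\pm1\}^m$ with $J\ge1$. Suppose an unknown $\mathbf w$ with $s$ ones is $\Gamma$-isolated in $\mathcal F$, and $\mathbf g_j^T\mathbf w=\pm1$ for all $j$. In time polynomial in the input size and $\Gamma$, one can construct $\mathbf D$ following Data Model 1 such that:*

1. *$M=O(\Gamma^2(m+J)^5)$ and $\Lambda\ge(\Gamma-1)/4$.*
2. *All but at most $M/\Gamma$ columns are divided into known groups $G_{j,\eta}$ of equal size, for $j\in[J]$ and $\eta=\pm1$. The group $G_{j,\eta}$ lies in $\mathbf D_2$ if $\eta=\mathbf g_j^T\mathbf w$, and in $\mathbf D_1$ otherwise.*

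To prove Theorem 2, we encode a clique as the solution of a grid problem and let the signs $\mathbf g_j^T\mathbf w$ be the Hadamard encoding of one of its vertices.

## Appendix

### Proof of Lemma 1

Write a feasible point as $\mathbf c=\beta\mathbf u+\boldsymbol\delta$ with $\boldsymbol\delta\in\mathcal S_1$. Feasibility gives $|\beta|\ge1/|\mathbf q^T\mathbf u|-\|\boldsymbol\delta\|/c_r$. Since $0<\boldsymbol\alpha^T\mathbf u\le\|\boldsymbol\alpha\|$,

$$
\|\mathbf c^T\mathbf D\|_1\ge P\|\boldsymbol\delta\|+|\boldsymbol\alpha^T\mathbf c|
\ge\frac{\boldsymbol\alpha^T\mathbf u}{|\mathbf q^T\mathbf u|}+\Big(\Lambda-1-\frac1{c_r}\Big)\|\boldsymbol\alpha\|\,\|\boldsymbol\delta\|.
$$

The first term on the right is the cost of $\mathbf u/(\mathbf q^T\mathbf u)$. By (2), the second is positive unless $\boldsymbol\delta=0$. This proves the first claim.

For the second, let $\mathbf q$ range over a rational orthogonal basis of $\mathcal D$. One basis vector has $c_r>r^{-1/2}\ge2/\Lambda$. For each $\mathbf q$, split the columns according to whether they are orthogonal to the optimal point found. Accept the split if both parts span proper subspaces of $\mathcal D$. By uniqueness of the clustering, only the correct split is accepted. ∎

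### Proof of Lemma 4

Apply (5) with $c=a(t_j)$ and solve for $x_i(a)$. This gives

$$
|x_i(a)|\le\|y_j\|_1+\sum_{a'\ne a:\ a'(t_j)=a(t_j)}|x_i(a')|.
$$

Average over $j$. Each $a'$ occurs for fewer than $k$ indices, so $|x_i(a)|\le k|z|_1$. The entries of $y_j$ are treated symmetrically.

Next apply (5) with $c=Q(t_i,t_j)$:

$$
|x_i(Q_i)-y_j(Q^j)|\le\sum_{a\ne Q_i:\ a(t_j)=Q_i(t_j)}|x_i(a)|+\sum_{b\ne Q^j:\ b(t_i)=Q^j(t_i)}|y_j(b)|.
$$

When we sum over $(i,j)$, each entry of $z$ occurs fewer than $k$ times on the right. So the average of the left side is at most $\Delta=k|z|_1/L$.

Let $\bar x$ and $\bar y$ be the averages of $x_i(Q_i)$ and $y_j(Q^j)$. By convexity, $|\bar x-\bar y|\le\Delta$ and $L^{-1}\sum_i|x_i(Q_i)-\bar y|\le\Delta$. Since $\hat z(Q)=(\bar x+\bar y)/2$, the first inequality of (6) follows. The second is symmetric. ∎

### Proof of Lemma 5

Fix distinct indices $j(\mu,\nu)$. Subtracting $a_1$ from all the polynomials, we may assume $a_1=0$. Then (7) is a homogeneous linear system in $(4k-1)k$ unknown coefficients. The entries of its matrix are polynomials of degree less than $k$ in the $4k^2$ evaluation points.

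We exhibit values of these points for which the matrix has full column rank. For $c=0,\dots,k-1$, give the pair $(\mu,\nu)$ the value $c$ when $\nu-\mu\in\{2c,2c+1\}$ modulo $2k$. The pairs with value $c$ form a cycle through all $4k$ polynomials. Hence (7) forces all of them to agree at $c$. This holds for $k$ values of $c$, so they all equal $a_1=0$.

Some maximal minor is therefore a non-zero polynomial of degree at most $4k^3$. By the Schwartz–Zippel lemma, it vanishes at a random point with probability at most $4k^3/p$. A union bound over the index choices, and over coincidences $t_i=t_j$, bounds the failure probability by $(4k^3L^{4k^2}+L^2)/p\le1/2$. ∎

### Proof of Lemma 6

Let $b$ be popular. For each index counted by $\rho_S(b)$, choose a member of $S\setminus\{b\}$ that agrees with $b$ there. Each member is chosen fewer than $k$ times. Keeping one index per chosen member gives a set $N(b)\subseteq S$ and an injective map $j_b:N(b)\to[L]$ with

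$$
|N(b)|\ge\frac{L}{kH^4}\ge\frac{|S|}{kH^5},\qquad a(t_{j_b(a)})=b(t_{j_b(a)})\quad\text{for }a\in N(b).
$$

This proves the second claim.

Suppose $B=4k^2H^5$ distinct polynomials are popular. On average, a member of $S$ lies in at least $4k$ of their sets $N(b)$. By convexity of binomial coefficients, some $2k$ of these sets, say those of $b_1,\dots,b_{2k}$, have an intersection of size at least

$$
|S|\,\frac{\binom{4k}{2k}}{\binom{B}{2k}}\ge|S|\Big(\frac{2k}{B}\Big)^{2k}\ge LH^{-5}H^{-12k}\ge H^5\ge10k^3 .
$$

Discard from this intersection every $a$ with $j_{b_\mu}(a)=j_{b_\nu}(a)$ for some $\mu\ne\nu$. At such an index, $b_\mu$ and $b_\nu$ agree. Each pair has fewer than $k$ such indices, and each index determines $a$. So at most $2k^3$ members are discarded.

At least $8k^3$ members remain, and each uses $2k$ distinct indices. Each index is used by at most $2k$ members. Select members greedily, each time removing the at most $4k^2$ members that use an index of the selected one. This yields $a_1,\dots,a_{2k}$ for which all $4k^2$ indices $j_{b_\nu}(a_\mu)$ are distinct. Then (7) holds although $b_1\ne b_2$, contradicting genericity. ∎

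### Proof of Lemma 7

By homogeneity, assume $|z|_1=1$, and put $\tau=\max_Q|\hat z(Q)|$. By symmetry it suffices to show

$$
\frac1L\sum_{i,a}x_i(a)^2\le\frac3H+k(8H)^k\tau. \tag{9}
$$

Let $S_i=\{a:|x_i(a)|\ge1/H\}$. Then $\sum_i|S_i|\le HL$. The entries with $a\notin S_i$ contribute at most $1/H$ to (9).

For $a\in S_i$, say that $j$ *spoils* $(i,a)$ if

$$
\sum_{b\ne a:\ b(t_j)=a(t_j)}|x_i(b)|>\frac1{2H}.
$$

Call $(i,a)$ *bad* if more than $L/2$ indices spoil it, and *good* otherwise.

*Bad entries.* Fix $i$ and let $\psi(b)=\min\{1,2H|x_i(b)|\}$. We claim that

$$
\#\{(a,j):a\in S_i,\ j\text{ spoils }(i,a)\}\le L\sum_b\rho_{S_i}(b)\psi(b). \tag{10}
$$

To see this, fix $j$ and group the polynomials by their value at $t_j$. If a class contains two or more members of $S_i$, each of them has $\psi=1$ and counts $j$ in $\rho_{S_i}$. If a class contains exactly one member $a$ of $S_i$ and $j$ spoils $(i,a)$, then every other $b$ in the class counts $j$ in $\rho_{S_i}(b)$, and these $b$ have total $\psi$ at least 1. Summing over the classes and over $j$ proves (10).

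By (10), the number of bad entries with first index $i$ is at most $2\sum_b\rho_{S_i}(b)\psi(b)$. The unpopular $b$ contribute at most $4H^{-3}\|x_i\|_1$. By Lemma 6, the popular $b$ contribute at most $8k^2H^5$, and only if $|S_i|\ge L/(kH^4)$. The last condition holds for at most $kH^5$ values of $i$. So the total number of bad entries is at most

$$
4LH^{-3}+8k^3H^{10}\le5LH^{-3}.
$$

By Lemma 4, they contribute at most $5k^2H^{-3}\le1/H$ to (9).

*Good entries.* If $a\in S_i$ and $j$ does not spoil $(i,a)$, then (5) gives

$$
\sum_{b:\ b(t_i)=a(t_j)}|y_j(b)|\ge\frac1{2H}. \tag{11}
$$

Consider all tuples $(j_1,b_1,\dots,j_k,b_k)$ with distinct $j_l\in[L]$ and with $b_l\in\mathcal P$. Give such a tuple the weight $\prod_l(|y_{j_l}(b_l)|/L)$. The total weight is at most 1. Each tuple determines a unique $Q\in\mathcal Q$ with $Q^{j_l}=b_l$ for all $l$.

Fix a good entry $(i,a)$. If $b_l(t_i)=a(t_{j_l})$ for all $l$, then $Q_i$ and $a$ agree at $k$ points, so $Q_i=a$. There are at least $(L/4)^k$ ordered choices of distinct indices that do not spoil $(i,a)$. By (11), the tuples with $Q_i=a$ therefore have weight at least $(8H)^{-k}$. Using (6),

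$$
\frac{(8H)^{-k}}L\sum_{(i,a)\text{ good}}|x_i(a)|
\le\sum_{\text{tuples}}\text{weight}\cdot\frac1L\sum_i|x_i(Q_i)|\le\tau+\frac{2k}L .
$$

By Lemma 4, the good entries contribute at most $k(8H)^k(\tau+2k/L)\le k(8H)^k\tau+1/H$. Adding the three contributions proves (9). ∎

### Proof of Theorem 8

The family $\mathbf w$ satisfies (F1) and (F2), and it has $2L$ ones for each of the $2k$ lines. Let $Z\in\mathcal F$ be orthogonal to $\mathbf w$, and let $z$ be the common sum in (F2). Put

$$
W=\sum_{\ell,a}|z^{\ell,a}|_1=\frac{\|Z\|_1}L,\qquad\lambda=\frac{2k^2}L .
$$

We show that every $\hat z^{\ell,a}(Q)$ is small.

First suppose $Q|_\ell\ne a$, where $\ell$ is the row $X=l$. Columns are symmetric. By (F1), $y_j^{\ell,a}(Q^j)\ne0$ requires $Q(l,t_j)=a(t_j)$, which holds for at most $k-1$ indices. Both parts of Lemma 4 then give

$$
|\hat z^{\ell,a}(Q)|\le\frac{k(k-1)+2k}L|z^{\ell,a}|_1\le\lambda|z^{\ell,a}|_1\qquad\text{if }Q|_\ell\ne a. \tag{12}
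$$

Set $z^{\ell,a}=0$ for $a\notin\mathcal A_\ell$. Summing (12) over $a\ne Q|_\ell$ gives

$$
\big|\hat z(Q)-\hat z^{\ell,Q|_\ell}(Q)\big|\le\lambda W\qquad\text{for all }\ell\text{ and }Q. \tag{13}
$$

If $Q\ne Q^*$, some line has $Q|_\ell\notin\mathcal A_\ell$, so (13) gives $|\hat z(Q)|\le\lambda W$. For $Q=Q^*$, orthogonality to $\mathbf w$ says that $\sum_\ell\hat z^{\ell,Q^*|_\ell}(Q^*)=0$. Averaging (13) over $\ell$ gives the same bound.

Combining this bound with (12) and (13), we obtain $|\hat z^{\ell,a}(Q)|\le2\lambda W$ for all $\ell$, $a$ and $Q$. Apply Lemma 7 to each table and sum:

$$
\frac{\|Z\|^2}L\le\Big(\frac6H+\frac{8k^3(8H)^k}L\Big)W^2\le\frac7HW^2 .
$$

Hence $\|Z\|_1^2=L^2W^2\ge(HL/7)\|Z\|^2=\Gamma^2s\|Z\|^2$. ∎

### Proof of Theorem 9

*Construction.* Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal F$, and let $I=\{0,1,\dots,m+J\}$. Write $\mathbf e_i$ and $\mathbf e_i'$ for the standard basis vectors of $\mathbb R^m$ and $\mathbb R^I$. Define

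$$
\mathbf f_0=\boldsymbol\Pi\mathbf 1/s,\qquad\mathbf f_i=2\boldsymbol\Pi\mathbf e_i-\mathbf f_0\quad(i\in[m]),\qquad\mathbf f_{m+j}=\boldsymbol\Pi\mathbf g_j\quad(j\in[J]).
$$

These rational vectors span $\mathcal F$. The unknown numbers $\sigma_i=\mathbf f_i^T\mathbf w$ all equal $\pm1$, and $\sigma_0=1$. For $i,j\in I$, $\eta=\pm1$ and $\xi\ne0$, define a point of $\mathcal D=\mathcal F\times\mathbb R^I$ by

$$
\mathbf d(i,j,\eta,\xi)=\big(\mathbf f_i+\eta\mathbf f_j,\ \xi(\mathbf e_i'-\eta\mathbf e_j')\big).
$$

Let $\mathcal S_1$ and $\mathcal S_2$ be the hyperplanes of $\mathcal D$ with the orthogonal normals $(\mathbf w,0)$ and $(0,\boldsymbol\sigma)$. The inner products of the point with these normals are $\sigma_i+\eta\sigma_j$ and $\xi(\sigma_i-\eta\sigma_j)$. Exactly one of them vanishes. So the point lies in $\mathcal S_2\setminus\mathcal S_1$ if $\eta=\sigma_i\sigma_j$, and in $\mathcal S_1\setminus\mathcal S_2$ otherwise.

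Put $K=6|I|^2+1$. The columns of $\mathbf D$ are the normalizations of the following points.

| Type | Points | Copies of each |
|---|---|---|
| Frame | $\mathbf d(i,j,\eta,\xi)$ for $i,j\in I$, $\eta=\pm1$, $\xi\in\{1,2,3\}$ | $1$ |
| Coordinate | $\mathbf d(i,0,1,\pm1)$ for $i\in[m]$ | $K$ |
| Anchor | $\mathbf d(i,i,-1,1)=(0,2\mathbf e_i')$ for $i\in I$ | $K\Gamma s$ |
| Probe | $\mathbf d(m+j,0,\eta,\pm\Xi)$ for $j\in[J]$, $\eta=\pm1$ | $K'$ |

Here $K'$ is $\Gamma$ times the number of columns of the first three types, and $\Xi=4mJK'$. The group $G_{j,\eta}$ consists of the probes with parameters $j$ and $\eta$. Part 2, the bound on $M$ and the running time follow directly.

*Spanning and irreducibility.* We first prove the following fact.

$$
\text{If }\mathbf x\in\mathcal F\text{ and }|\mathbf f_i^T\mathbf x|\text{ is the same for all }i\in I,\text{ then }\mathbf x\text{ is a multiple of }\mathbf w. \tag{14}
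$$

If the common value is zero, then $\mathbf x=0$. Otherwise scale so that $\mathbf f_0^T\mathbf x=1$. Then $\mathbf x$ is binary with $s$ ones. Its component orthogonal to $\mathbf w$ has at most $2s$ non-zero entries. Since $\Gamma>\sqrt2$, (1) and the Cauchy–Schwarz inequality force that component to vanish. This proves (14).

For $\boldsymbol\phi=(\mathbf x,\mathbf y)\in\mathcal D$, put $a_i=\sigma_i\mathbf f_i^T\mathbf x$ and $b_i=\sigma_iy_i$. The sequence $a$ is constant exactly when $\mathbf x$ is a multiple of $\mathbf w$. Up to sign, the inner product of $\boldsymbol\phi$ with a frame point is

$$
(a_i+a_j)+\xi(b_i-b_j)\ \text{ in }\mathbf D_2,\qquad(a_i-a_j)+\xi(b_i+b_j)\ \text{ in }\mathbf D_1. \tag{15}
$$

Suppose every column of one cluster is orthogonal to $\boldsymbol\phi$ or to $\boldsymbol\phi'$. We show that one of these two vectors is a multiple of that cluster's normal. This proves irreducibility, and the case $\boldsymbol\phi=\boldsymbol\phi'$ proves that the cluster spans its hyperplane.

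For each pair $i\ne j$, one of the two vectors makes (15) vanish for two values of $\xi$. Both of its brackets then vanish, and we assign the edge $\{i,j\}$ to it. A graph or its complement is connected, so we may assume that the edges assigned to $\boldsymbol\phi$ connect $I$.

For the cluster $\mathbf D_2$, connectivity makes $b$ and $|a|$ constant. By (14), $a$ is constant, and then $a_i+a_j=0$ gives $a=0$. So $\boldsymbol\phi$ is a multiple of $(0,\boldsymbol\sigma)$.

For the cluster $\mathbf D_1$, connectivity makes $a$ and $|b|$ constant. If $b=0$, then $\boldsymbol\phi$ is a multiple of $(\mathbf w,0)$. Otherwise $\boldsymbol\phi$ is orthogonal to no anchor, so $\boldsymbol\phi'=(\mathbf x',0)$. Every pair with $b_i=b_j$ is then assigned to $\boldsymbol\phi'$, so the sequence $a'$ of $\boldsymbol\phi'$ takes at most two values. If $c$ is their midpoint, (14) applies to $\mathbf x'-c\mathbf w$. So $\boldsymbol\phi'$ is a multiple of $(\mathbf w,0)$. Thus $\mathbf D$ follows Data Model 1.

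*The margin.* The two coordinate points with index $i$ are $(2\boldsymbol\Pi\mathbf e_i,\pm(\mathbf e_i'-\mathbf e_0'))$. Their common norm $\kappa_i$ lies in $[\sqrt2,\sqrt6]$, and they belong to $\mathbf D_2$ exactly when $w_i=1$. Their second components cancel in $\boldsymbol\alpha$. So the coordinate points contribute a vector of norm

$$
\Big\|\boldsymbol\Pi\sum_{i:\,w_i=1}\frac{4K}{\kappa_i}\mathbf e_i\Big\|\le2\sqrt2\,K\sqrt s .
$$

The second components of the probes cancel in the same way. There are $2JK'$ probes in $\mathbf D_2$, and after normalization each has a first component of norm at most $2m/\Xi$. They contribute at most 1 to $\|\boldsymbol\alpha\|$. The frame contributes at most $6|I|^2=K-1$, and the anchors lie in $\mathbf D_1$. Hence $\|\boldsymbol\alpha\|\le4K\sqrt s$.

Now let $(\mathbf x,\mathbf y)\in\mathcal S_1$ be a unit vector, so that $\mathbf x^T\mathbf w=0$. If $w_i=0$, its inner products with the two normalized coordinate points have absolute values summing to at least $4|x_i|/\sqrt6\ge|x_i|$. Adding the anchors and using (1),

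$$
\|(\mathbf x,\mathbf y)^T\mathbf D_1\|_1\ge K\big(\|\mathbf x\|_1-\sqrt s\|\mathbf x\|\big)+K\Gamma s\|\mathbf y\|_1\ge K(\Gamma-1)\sqrt s\,(\|\mathbf x\|+\|\mathbf y\|).
$$

So $P\ge K(\Gamma-1)\sqrt s$, and $\Lambda\ge(\Gamma-1)/4$. ∎

### Proof of Theorem 2

Fix $h$ and a graph with vertex set $\{0,\dots,n-1\}$. We may assume that $n$ is large in terms of $h$. Let $V_1,\dots,V_h$ be copies of the vertex set. By a clique we mean a tuple in $V_1\times\dots\times V_h$ whose entries are pairwise adjacent. We describe one trial, and analyze it assuming that a clique exists.

*Step 1: Isolation.* For $\mu=1,\dots,h$ in turn, choose $e$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$ and keep each vertex of $V_\mu$ independently with probability $2^{-e}$. Suppose $c\ge1$ vertices of $V_\mu$ occur in the cliques that have survived so far. With probability at least $1/(\log_2n+2)$ we have $2c\le2^e<4c$. In that case, exactly one of these vertices is kept with probability $c2^{-e}(1-2^{-e})^{c-1}\ge1/8$. So exactly one clique $(v_1^*,\dots,v_h^*)$ survives with probability at least $(8\log_2n+16)^{-h}$.

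*Step 2: The grid problem.* Set

$$
k=h^2,\qquad\beta=\lceil n^{1/k}\rceil,\qquad T=\lceil n^{1/k^4}\rceil,\qquad\Gamma=12T+1 .
$$

Define $H$ and $L$ by (4), and choose a prime $p$ between $\beta^2L^{5k^2}$ and twice that number. Write each vertex $v$ in base $\beta$, with digits $v[1],\dots,v[k]$. Index the $k$ rows of the array by pairs $(\mu,\nu)\in[h]^2$, and describe the lists by their values on $[k]$.

- Row $(\mu,\nu)$ allows the sequences $(v[l]+\beta v'[l])_{l\in[k]}$ with $v\in V_\mu$ and $v'\in V_\nu$, where $v,v'$ are adjacent if $\mu\ne\nu$ and equal if $\mu=\nu$.
- Each column allows the sequences $(\delta_\mu+\beta\delta_\nu)_{(\mu,\nu)}$ with $\delta\in\{0,\dots,\beta-1\}^h$.

In a solution, the rows $(\mu,\mu)$ specify vertices $v_\mu$, and the columns force row $(\mu,\nu)$ to encode $(v_\mu,v_\nu)$. So solutions correspond bijectively to cliques.

Choose $t_1,\dots,t_L$ at random and form $\mathcal F$. From now on, assume that Step 1 succeeded and that the points are generic. Then Theorem 8 provides a $\Gamma$-isolated vector $\mathbf w$.

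*Step 3: The data.* Fix $\mu\in[h]$, and let $\ell$ be the row $(\mu,\mu)$. Its list has one member $a_v$ for each $v\in V_\mu$. Identify the vertices with distinct elements of $\mathbb F_2^d$, where $d=\lceil\log_2n\rceil$, and put $J=2^d$. For $j\in\mathbb F_2^d$, define $\mathbf g_j\in\{0,\pm1\}^m$ by

$$
\mathbf g_j^TZ=\sum_{v\in V_\mu}(-1)^{\langle j,v\rangle}\sum_{b\in\mathcal P}x_1^{\ell,a_v}(b).
$$

Then $\mathbf g_j^T\mathbf w=(-1)^{\langle j,v_\mu^*\rangle}$. Theorem 9 produces a matrix $\mathbf D$ with $\Lambda\ge3T$.

We bound its size. We have $L=O_h(n^{34/k^3})$ and $p^{2k}=O_h(n^4L^{10k^3})=O_h(n^{344})$. Since $k\ge4$, it follows that $m=O_h(n^{345})$ and $M=O_h(n^{1726})$. So $M\le n^{2000}$ for large $n$. The hypothesis $2000\epsilon\le h^{-8}=k^{-4}$ now gives $M^\epsilon\le T$. Hence $\Lambda\ge3M^\epsilon$, and the assumed algorithm applies.

*Step 4: Decoding.* Run the algorithm and write its labels as $\pm1$. Give the true label $+1$ to $\mathbf D_2$ and $-1$ to $\mathbf D_1$. If (3) holds, the inner product of the two label vectors has absolute value at least $M/T$. The columns outside the groups account for at most $M/\Gamma\le M/(2T)$ of it.

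Let $\chi(j)\in[-1,1]$ be half the difference between the average output labels on $G_{j,1}$ and $G_{j,-1}$. By part 2 of Theorem 9, the vertex $v=v_\mu^*$ satisfies

$$
\Big|\frac1J\sum_j\chi(j)(-1)^{\langle j,v\rangle}\Big|\ge\frac1{2T}.
$$

By Parseval's identity, at most $4T^2$ vertices satisfy this inequality. List them by direct computation. Carry out Steps 3 and 4 for every $\mu$, and test the at most $(4T^2)^h=O_h(n)$ resulting tuples. Accept only if one of them is a clique.

*Running time and correctness.* When Step 1 succeeds and the points are generic, each matrix has size $O_h(n^{C_0})$ and is built in that time, for an absolute constant $C_0$. The trial then takes time $O_h(n^{C_0A})$. Abort any trial that exceeds this bound or in which the construction is undefined.

A graph without a clique is never accepted. If a clique exists, then by Step 1 and Lemma 5 a trial succeeds with probability at least $\frac12(2/3)^h(8\log_2n+16)^{-h}$. So $O_h(\log^hn)$ trials suffice, and the theorem holds with $C=C_0+1$. ∎

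### Proof of Corollary 3

Suppose an algorithm with running time $O(\mathrm{size}^A)$ met the guarantee for every $\epsilon>0$. Theorem 2 would then solve $h$-Clique in time $O_h(n^{CA})$ for every $h$, contrary to Assumption 1. This proves part 1.

For part 2, solve (IP) for each listed vector and apply the acceptance test from the proof of Lemma 1. If one vector satisfies (2), this gives clustering error zero, so part 1 applies.

For part 3, take $h=\lfloor(2000\epsilon)^{-1/8}\rfloor$. Randomized ETH forces $CA=\Omega(h)$. ∎
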